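# HIGH PROBABILITY ERROR BOUNDS OF SGD IN UNBOUNDED DOMAIN BY TAKING A SQUARE ROOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that averaged stochastic gradient descent (SGD) has error $\mathcal O(\log(1/\delta)/\sqrt T)$ with probability at least $1-\delta$ on convex Lipschitz problems whose domain may be unbounded. The square root of the usual potential increases at each step by at most a bounded, centred random variable, so a single application of Azuma's inequality proves the theorem. The same application bounds the whole trajectory. The argument carries over to smooth objectives, momentum and sub-Gaussian noise.

## 1 INTRODUCTION

On a bounded domain, a high probability error bound for SGD takes two steps: expand the squared distance to a solution, then apply Azuma's inequality to the noise. On an unbounded domain the second step appears to fail, because the noise is multiplied by a distance that itself depends on the earlier noise.

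The paper *High probability error bounds of SGD in unbounded domain*, cited below as [HP], shows that the rate $\mathcal O(\log(1/\delta)/\sqrt T)$ holds nevertheless (its Theorem 5.4). Its proof and the others reviewed in Section 2 each add a further argument to resolve this circular dependence. We show that the original two steps suffice if a square root is taken between them. Our contributions are as follows.

- We prove the main theorem of [HP] from the one-step inequality of SGD, the inequality $2a(b-a)\le b^2-a^2$, and Azuma's inequality (Theorem 5.1 and Corollary 5.2). The assumptions and learning rate are unchanged, and the constants are smaller.
- The same proof gives the trajectory bound of [HP], with $\log(1/\delta)$ in place of $\log(T/\delta)$.
- Small changes to the potential give the results for smooth objectives (Section 6), and for momentum and sub-Gaussian noise (Section 7).

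The rates are known, and the contribution is the proof.

## 2 Related work

Classical tail bounds for convex stochastic approximation depend on the diameter of the domain (Nemirovski et al., 2009). There are several ways to remove this dependence. The proof in [HP] bounds the total conditional variance of the noise martingale by a weighted sum of its own increments, and then invokes the generalized Freedman inequality of Harvey et al. (2019). Ene & Nguyen (2022) and Liu et al. (2023) bound a moment generating function by induction, using a weight sequence that must satisfy a quadratic recursive inequality. Telgarsky (2022) couples the iterates with a projected copy. Li et al. (2026) use a stopping time in the smooth case, and Zhu et al. (2026) simplify the analysis by changing the algorithm to use batches.

The simplest earlier proof we know is that of Eldowa & Paudice (2023), which builds on Nguyen et al. (2023). Related normalizations appear in Carmon & Hinder (2022) and Ivgi et al. (2023). It divides the one-step inequality by the running maximum of the distances, floored at a tuned constant, so that the noise terms become bounded. It then needs a weighted telescoping lemma, a maximal inequality, an induction to bound the running maximum, and a return to the weighted inequality to remove the weights. That proof also covers mirror descent and heavier tails, but all these steps remain when it is specialized to our setting.

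We borrow the idea of dividing by a predictable upper bound on the distance. Our divisor is the square root of the very potential we want to bound. Consequently there are no weights to telescope or remove, and no divisor to bound by a separate induction.

Both ingredients of this choice have precedents. The potential is the supermartingale familiar from Robbins & Siegmund (1971). The tangent-line inequality for the square root is a standard tool in drift analysis. In particular, Law et al. (2022), building on Hajek (1982), apply it to the squared distance of SGD under a sharpness condition. We have not found the two combined to prove the present theorem.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$. Throughout, $\delta\in(0,1)$ and $\ell:=\log(1/\delta)$. Constants in $\mathcal O(\cdot)$ do not depend on $T$ or $\delta$, and inside it $\log(1/\delta)$ is read as $\max\{1,\ell\}$.

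## 3 Preliminaries

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, and let the convex function $f$ attain its minimum $f^*$ over $\mathcal X$ at $x^*$. From a fixed $x^{(1)}\in\mathcal X$, SGD with learning rate $\eta>0$ computes

$$
x^{(t+1)}=\Pi_{\mathcal X}\big(x^{(t)}-\eta\hat g^{(t)}\big),\qquad \hat g^{(t)}=g^{(t)}+\xi^{(t)},\qquad g^{(t)}\in\partial f(x^{(t)}),
$$

and returns $x_{\rm out}=\frac1T\sum_{t=1}^Tx^{(t)}$. The point $x^{(T+1)}$ is used only in the analysis. Put

$$
r_t:=\|x^{(t)}-x^*\|,\qquad \Delta_t:=f(x^{(t)})-f^*\ge0,\qquad D:=r_1,\qquad \mathcal F_t:=\sigma(x^{(1)},\dots,x^{(t)}).
$$

Our noise model is that of [HP].

**Assumption 3.1.** *For some $M>0$ and every $t$, $\mathbb E[\xi^{(t)}\mid\mathcal F_t]=0$ and $\|\xi^{(t)}\|\le M$ almost surely.*

The only probabilistic tool in the main proof is the following classical inequality. Its usual proof is recalled in Appendix A.

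**Lemma 3.2** (Azuma's inequality; Hoeffding, 1963; Azuma, 1967)**.** *Let $R_1,\dots,R_{T+1}$ be adapted to a filtration $(\mathcal F_t)$, and let $c>0$ be a constant. Suppose that $R_{t+1}-R_t\le d_t$ for $t\in[T]$, where $\mathbb E[d_t\mid\mathcal F_t]=0$ and $|d_t|\le c$. Then, with probability at least $1-\delta$,*

$$
\max_{t\in[T+1]}R_t\le R_1+c\sqrt{2T\ell}.
$$

## 4 Classic convergence analysis

Let $f$ be $G$-Lipschitz. As in [HP], this is used in the form $\|g^{(t)}\|\le G$, so that $\|\hat g^{(t)}\|\le K:=G+M$. Then

$$
\begin{aligned}
r_{t+1}^2&\overset{\rm(i)}{\le}\|x^{(t)}-x^*-\eta\hat g^{(t)}\|^2\\
&\overset{\rm(ii)}{\le}r_t^2-2\eta\Delta_t+\eta^2K^2+2\eta\langle\xi^{(t)},x^*-x^{(t)}\rangle .
\end{aligned}\tag{1}
$$

Here (i) holds because projection does not increase the distance to $x^*$. For (ii), expand the square and use $\langle g^{(t)},x^{(t)}-x^*\rangle\ge\Delta_t$.

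The noise term in (1) can be as large as $2\eta Mr_t$. Passing from $r_t^2$ to $r_t$ divides it by $2r_t$ and makes it bounded. However, this also divides $2\eta\Delta_t$ and $\eta^2K^2$ by $2r_t$, which is random and may vanish. We therefore move those two terms into the potential before taking the root.

## 5 High probability error bound for convex and Lipschitz functions

**Theorem 5.1.** *Let $f$ be convex and $G$-Lipschitz, let Assumption 3.1 hold, and let $\eta>0$. Set*

$$
\rho:=\sqrt{D^2+T\eta^2K^2}+\eta M\sqrt{2T\ell}.
$$

*With probability at least $1-\delta$,*

$$
f(x_{\rm out})-f^*\le\frac{\rho^2}{2\eta T}\qquad\text{and}\qquad\max_{t\in[T+1]}\|x^{(t)}-x^*\|\le\rho .
$$

*Proof.* For $t\in[T+1]$ define the $\mathcal F_t$-measurable variable

$$
R_t:=\Big(r_t^2+2\eta\sum_{i<t}\Delta_i+(T+1-t)\eta^2K^2\Big)^{1/2}.
$$

For $t\in[T]$ we have $R_t>r_t\ge0$ and

$$
R_{t+1}-R_t\ \overset{\rm(i)}{\le}\ \frac{R_{t+1}^2-R_t^2}{2R_t}\ \overset{\rm(ii)}{\le}\ \eta\Big\langle\xi^{(t)},\frac{x^*-x^{(t)}}{R_t}\Big\rangle=:d_t,\tag{2}
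$$

where (i) is $(R_{t+1}-R_t)^2\ge0$ and (ii) is (1). The vector $(x^*-x^{(t)})/R_t$ is $\mathcal F_t$-measurable and has norm at most one, so $\mathbb E[d_t\mid\mathcal F_t]=0$ and $|d_t|\le\eta M$. By Azuma's inequality, with probability at least $1-\delta$,

$$
\max_{t\in[T+1]}R_t\le R_1+\eta M\sqrt{2T\ell}=\rho .
$$

Both claims follow, since $r_t\le R_t$ and, by convexity, $2\eta T(f(x_{\rm out})-f^*)\le2\eta\sum_{t=1}^T\Delta_t\le R_{T+1}^2$. □

Substituting the learning rate gives Theorems 5.4 and 5.5 of [HP].

**Corollary 5.2.** *In Theorem 5.1, take $\eta=\min\{1/(M\sqrt T),1/\sqrt T\}$. With probability at least $1-\delta$,*

$$
f(x_{\rm out})-f^*\le\frac{\max\{1,M\}D^2+(G+M)^2+2M\log(1/\delta)}{\sqrt T}=\mathcal O\Big(\frac{\log(1/\delta)}{\sqrt T}\Big)
$$

*and*

$$
\max_{t\in[T]}\|x^{(t)}-x^*\|\le D+G+M+\sqrt{2\log(1/\delta)}.
$$

*The second bound also holds for every smaller $\eta>0$.*

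*Proof.* Use $\rho^2/(2\eta T)\le D^2/(\eta T)+\eta K^2+2\eta M^2\ell$ and $\rho\le D+\eta\sqrt T\,(K+M\sqrt{2\ell})$. □

*Remark 5.1.* The shorter proof also improves the explicit constants. Expanding $\rho^2$ and using $K^2\le2(G^2+M^2)$ gives

$$
\frac{\rho^2}{2\eta T}\le\frac{D^2}{2\eta T}+\eta(G^2+M^2)+\eta M^2\ell+\sqrt2\,M\Big(\frac D{\sqrt T}+\eta\sqrt{2(G^2+M^2)}\Big)\sqrt\ell .
$$

The bound of [HP], from its equation (2) and Proposition 5.3, is this expression with coefficients $16$ and $4$ on the last two terms instead of $1$ and $\sqrt2$.

## 6 High probability error bound for convex and smooth functions

Suppose now that $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. No bound on the gradients is assumed. Inequality (1) is replaced by a standard estimate (cf. Lan, 2012). The proofs for this section and the next are in the Appendix.

**Lemma 6.1.** *Let $f$ be convex and $L$-smooth, let Assumption 3.1 hold, and let $0<\eta\le1/(2L)$. Then*

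$$
r_{t+1}^2\le r_t^2-2\eta\Delta_{t+1}+2\eta^2M^2+2\eta\langle\xi^{(t)},x^*-x^{(t)}\rangle .
$$

**Theorem 6.2.** *Under the conditions of Lemma 6.1, with probability at least $1-\delta$,*

$$
f(x_{\rm out})-f^*\le\frac{\Delta_1}T+\frac{D^2}{\eta T}+2\eta M^2(1+\ell)
\qquad\text{and}\qquad
\max_{t\in[T+1]}r_t\le D+\eta M\sqrt{2T}\,(1+\sqrt\ell).
$$

Here $\Delta_1\le\|\nabla f(x^*)\|D+LD^2/2$ by smoothness. For $\eta=\min\{1/(2L),1/(M\sqrt T),1/\sqrt T\}$, the error is $\mathcal O(\log(1/\delta)/\sqrt T)$. For this or any smaller $\eta$, the radius is at most $D+\sqrt2M+\sqrt{2\ell}$. This gives Theorems 6.2 and 6.3 of [HP].

## 7 Extensions

### 7.1 SGD with momentum

The momentum method analyzed in [HP] starts from $z^{(1)}=x^{(1)}$ and computes

$$
z^{(t+1)}=\Pi_{\mathcal X}\big(z^{(t)}-\eta\hat g^{(t)}\big),\qquad x^{(t+1)}=\frac{t\,x^{(t)}+z^{(t+1)}}{t+1},\tag{3}
$$

with $\hat g^{(t)}$ still evaluated at $x^{(t)}$.

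**Theorem 7.1.** *With the assumptions and the radius $\rho$ of Theorem 5.1, the iterates (3) satisfy, with probability at least $1-\delta$,*

$$
f(x^{(T)})-f^*\le\frac{\rho^2}{2\eta T}\qquad\text{and}\qquad\max_{t\in[T+1]}\|z^{(t)}-x^*\|\le\rho .
$$

The estimates of $\rho$ in the proof of Corollary 5.2 then give Theorems 7.3 and 7.4 of [HP].

### 7.2 Sub-Gaussian noise and varying learning rates

Liu et al. (2023) allow unbounded noise and varying learning rates. The square root handles this setting too, with one additional use of Markov's inequality. In this subsection $\mathcal F_t$ also includes $\xi^{(1)},\dots,\xi^{(t-1)}$.

**Theorem 7.2.** *Let $f$ be convex and $G$-Lipschitz, and run SGD with deterministic learning rates $\eta_t>0$. Suppose that $\mathbb E[\xi^{(t)}\mid\mathcal F_t]=0$ and $\mathbb E[\exp(\|\xi^{(t)}\|^2/M^2)\mid\mathcal F_t]\le e$. Set*

$$
H:=\sum_{t=1}^T\eta_t^2,\qquad b:=\sqrt{H\big(G^2+M^2\log(2e/\delta)\big)}.
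$$

*With probability at least $1-\delta$, for all $t\in[T+1]$,*

$$
r_t^2+2\sum_{i<t}\eta_i\Delta_i\le(D+4b)^2 .
$$

## 8 Conclusion

The high probability analysis of averaged SGD needs only one more line on an unbounded domain than on a bounded one, namely inequality (2). That line controls the error and the trajectory together. We have not treated the last iterate of SGD without momentum, for which [HP] relies on a separate theorem of Harvey et al. (2019).

## REFERENCES

[HP] Anonymous. High probability error bounds of SGD in unbounded domain. Manuscript.

K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

Y. Carmon and O. Hinder. Making SGD parameter-free. arXiv:2205.02160, 2022.

K. Eldowa and A. Paudice. General tail bounds for non-smooth stochastic mirror descent. arXiv:2312.07142, 2023.

A. Ene and H. L. Nguyen. High probability convergence for accelerated stochastic mirror descent. arXiv:2210.00679, 2022.

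B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *COLT*, 2019.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

M. Ivgi, O. Hinder, and Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. In *ICML*, 2023.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133:365–397, 2012.

K. J. H. Law, N. Walton, and S. Yang. Exponential concentration in stochastic approximation. arXiv:2208.07243, 2022.

R. Li, K. Chen, and T. Wang. The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives. arXiv:2609.08537, 2026.

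Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen. High probability convergence of stochastic gradient methods. In *ICML*, 2023. arXiv:2302.14843.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19:1574–1609, 2009.

T. D. Nguyen, A. Ene, and H. L. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tails. arXiv:2304.01119, 2023.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

M. Telgarsky. Stochastic linear optimization never overfits with quadratically-bounded losses on general data. In *COLT*, 2022.

F. Zhu, R. W. Heath Jr., and A. Mitra. High-probability convergence of SGD via batched updates. arXiv:2609.12765, 2026.

## APPENDIX

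### A Facts and lemmas

The material in this section is standard.

*Proof of Lemma 3.2.* Convexity of the exponential on $[-c,c]$ gives $\mathbb E[e^{\lambda d_t}\mid\mathcal F_t]\le\cosh(\lambda c)\le e^{\lambda^2c^2/2}$. Suppose more generally that, for constants $c_t>0$,

$$
\mathbb E[e^{\lambda d_t}\mid\mathcal F_t]\le e^{\lambda^2c_t^2/2}\qquad\text{for all }\lambda>0,
$$

and put $V=\sum_{t=1}^Tc_t^2$. Then $\exp\big(\lambda(R_t-R_1)-\frac{\lambda^2}2\sum_{i<t}c_i^2\big)$ is a nonnegative supermartingale starting at $1$. Such a process reaches $1/\delta$ with probability at most $\delta$ (Ville's inequality). Taking $\lambda=\sqrt{2\ell/V}$, we get, with probability at least $1-\delta$,

$$
\max_{t\in[T+1]}(R_t-R_1)\le\frac\ell\lambda+\frac{\lambda V}2=\sqrt{2V\ell}.\tag{4}
$$

The lemma is the case $c_t=c$. □

**Fact A.1.** *If $\mathbb EY=0$ and $\mathbb Ee^{Y^2}\le e$, then $\mathbb Ee^{\lambda Y}\le e^{\lambda^2}$ for all $\lambda>0$. The same holds for conditional expectations.*

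*Proof.* For $\lambda\le1$, the inequality $e^y\le y+e^{y^2}$ and Jensen's inequality give $\mathbb Ee^{\lambda Y}\le\mathbb Ee^{\lambda^2Y^2}\le e^{\lambda^2}$. For $\lambda>1$, the inequality $\lambda Y\le(\lambda^2+Y^2)/2$ gives $\mathbb Ee^{\lambda Y}\le e^{(\lambda^2+1)/2}\le e^{\lambda^2}$. □

### B Proofs for Section 6

*Proof of Lemma 6.1.* Let $s=x^{(t+1)}-x^{(t)}$. The optimality condition of the projection gives

$$
2\eta\langle\hat g^{(t)},x^{(t+1)}-x^*\rangle\le2\langle s,x^*-x^{(t+1)}\rangle=r_t^2-r_{t+1}^2-\|s\|^2 .
$$

Smoothness and convexity give

$$
\Delta_{t+1}\le\Delta_t+\langle g^{(t)},s\rangle+\tfrac L2\|s\|^2\le\langle g^{(t)},x^{(t+1)}-x^*\rangle+\tfrac L2\|s\|^2 .
$$

Combining the two,

$$
r_{t+1}^2+2\eta\Delta_{t+1}\le r_t^2+2\eta\langle\xi^{(t)},x^*-x^{(t)}\rangle-2\eta\langle\xi^{(t)},s\rangle-(1-\eta L)\|s\|^2 .
$$

The last two terms sum to at most $2\eta M\|s\|-\frac12\|s\|^2\le2\eta^2M^2$. □

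*Proof of Theorem 6.2.* Define

$$
R_t:=\Big(r_t^2+2\eta\sum_{i=2}^t\Delta_i+2(T+1-t)\eta^2M^2\Big)^{1/2}.
$$

This variable is $\mathcal F_t$-measurable and exceeds $r_t$ for $t\in[T]$. By Lemma 6.1 it satisfies (2). Hence, with probability at least $1-\delta$,

$$
\max_{t\in[T+1]}R_t\le\sqrt{D^2+2T\eta^2M^2}+\eta M\sqrt{2T\ell}.
$$

The trajectory bound follows from $r_t\le R_t$. The error bound follows from $f(x_{\rm out})-f^*\le\Delta_1/T+R_{T+1}^2/(2\eta T)$ and $(u+v)^2\le2u^2+2v^2$. □

### C Proofs for Section 7

*Proof of Theorem 7.1.* Put $x^{(0)}:=x^{(1)}$. By (3), all $x^{(t)}$ lie in $\mathcal X$, and $z^{(t)}=x^{(t)}+(t-1)(x^{(t)}-x^{(t-1)})$ is $\mathcal F_t$-measurable. As in [HP], convexity gives

$$
\langle g^{(t)},z^{(t)}-x^*\rangle\ge\Delta_t+(t-1)(\Delta_t-\Delta_{t-1})=t\Delta_t-(t-1)\Delta_{t-1}.
$$

Define

$$
R_t:=\Big(\|z^{(t)}-x^*\|^2+2\eta(t-1)\Delta_{t-1}+(T+1-t)\eta^2K^2\Big)^{1/2}.
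$$

Expanding $\|z^{(t)}-x^*-\eta\hat g^{(t)}\|^2$ as in (1) yields $R_{t+1}^2-R_t^2\le2\eta\langle\xi^{(t)},x^*-z^{(t)}\rangle$. Thus (2) holds with $z^{(t)}$ in place of $x^{(t)}$, and Lemma 3.2 gives $\max_tR_t\le\rho$ with probability at least $1-\delta$. Finally, $\|z^{(t)}-x^*\|\le R_t$ and $2\eta T\Delta_T\le R_{T+1}^2$. □

*Proof of Theorem 7.2.* Define

$$
R_t:=\Big(r_t^2+2\sum_{i<t}\eta_i\Delta_i+b^2\Big)^{1/2},\qquad d_t:=\eta_t\Big\langle\xi^{(t)},\frac{x^*-x^{(t)}}{R_t}\Big\rangle .
$$

Inequality (1) holds with $\eta_t$ in place of $\eta$ and $2(G^2+\|\xi^{(t)}\|^2)$ in place of $K^2$. Since $R_t\ge b$, the computation in (2) gives

$$
R_{t+1}-R_t\le d_t+\frac{\eta_t^2(G^2+\|\xi^{(t)}\|^2)}b .\tag{5}
$$

By Fact A.1 applied to $d_t/(\eta_tM)$, the bound (4) applies to the partial sums of $d_t$ with $c_t^2=2\eta_t^2M^2$. So with probability at least $1-\delta/2$, all these partial sums are at most $2M\sqrt{H\log(2/\delta)}\le2b$.

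Jensen's inequality with weights $\eta_t^2/H$ gives

$$
\mathbb E\exp\Big(\sum_{t=1}^T\frac{\eta_t^2\|\xi^{(t)}\|^2}{HM^2}\Big)\le e .
$$

By Markov's inequality, $\sum_t\eta_t^2\|\xi^{(t)}\|^2\le HM^2\log(2e/\delta)$ with probability at least $1-\delta/2$. On this event, the last terms of (5) sum to at most $b$.

On the intersection of the two events, summing (5) gives $R_t\le R_1+3b\le D+4b$ for every $t\in[T+1]$. □
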